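\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newcommand{\lead}{\textsc{leader}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Robust Leader Election: A Short Proof of the $O(D\log n)$ Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit leader election in a synchronous network whose nodes and links are
changed by an oblivious adversary. Augustine, Kulkarni, Nakhe and Robinson showed
that a leader can be (re)elected in $O(D\log n)$ rounds with high probability,
provided that the nodes share a clock, flooding takes at most a known time $D$,
and at most $n$ nodes are present at once. We give a short proof of this theorem
for their algorithm, with minor adjustments to its timing and tie-breaking rules.
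Candidates in the algorithm double their weight after each failed election. We
show in a few lines that the expected total weight nevertheless never exceeds
$2n$, and the time bound follows from Markov's inequality. If the nodes know a
polynomial upper bound on $n$ and cap their weights, the same argument works with
messages of $O(\log n)$ bits.
\end{abstract}

\section{Introduction}

When nodes may leave a network at any time, the winner of an election can vanish
before anyone learns the result. The Dynamic Leader Election problem, due to
Chung, Robinson and Welch~\cite{CRW10}, asks that every node that stays long
enough obtain a leader all the same, and that no two nodes ever disagree on who
the leader is.

Augustine, Kulkarni, Nakhe and Robinson~\cite{AKNR} solve the problem by repeating
a weighted lottery, in which each candidate doubles its weight whenever an attempt
fails. Their main theorem \cite[Theorem~2]{AKNR} states that, against an oblivious
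adversary, this algorithm is correct and terminates in $O(D\log n)$ rounds with
high probability, that is, with probability $1-O(1/n)$.

In this paper we derive the time bound from one inequality. Suppose that the
candidates have total weight $W$, and that a fraction $x$ of this weight belongs
to candidates who will stay until the lottery is decided. The lottery fails with
probability at most $1-x$, and then at most $2xW$ weight is carried over. If it
succeeds, no weight is carried over. So the expected weight carried over is at most
\[
  2x(1-x)\,W\le W/2 ,
\]
whichever $x$ the adversary picks. New candidates add at most $n$, and hence the
expected total weight is always at most $2n$. A node that sits through $k$ failures
has weight at least $2^k$ on its own, so this happens with probability at most
$2n/2^k$.

\subsection{Main Results}

Both results are for the model of~\cite{AKNR} (cf.\ Section~\ref{sec:model}), which
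has an oblivious adversary, a global clock and a known bound $D$.
\begin{enumerate}
\item The algorithm of~\cite{AKNR}, with the small adjustments listed in
Section~\ref{sec:upper}, satisfies agreement, validity and stability in every
execution. The probability that some node is without a leader throughout a given
interval of length $2(k+2)(D+1)$ is at most $2n/2^k$ (cf.\ Theorem~\ref{thm:main}).
Here the lottery uses real random numbers, as in the analysis of~\cite{AKNR}.

\item If the nodes know a polynomial upper bound on $n$, a version with capped
weights and $O(\log n)$-bit messages is also always safe, and it terminates in
$O(D\log n)$ rounds with high probability. This bound holds even conditioned on an
arbitrary past (cf.\ Theorem~\ref{thm:bits}).
\end{enumerate}

\subsection{Other Related Work}

The only earlier proof of the theorem that we know is the one in~\cite{AKNR}. It
first passes to a node that has waited longest. After a warm-up of
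$\Theta(\log n)$ phases it colors the nodes then present blue, and shows by a union
bound that only blue nodes are likely to win in the next $2\log n$ phases
\cite[Lemma~5]{AKNR}. Conditioning on this event, it uses the normalized blue
weight as a potential to show that at least half of those phases each succeed with
probability at least $1/2$ \cite[Lemma~6]{AKNR}.

The algorithm belongs to~\cite{AKNR}, and so does the insight that the adversary
must remove weight in order to make failure likely. Our safety argument also
follows theirs. What is new is to take the expectation of the \emph{unnormalized}
weight of \emph{all} candidates, which drops to zero after a success. This removes
the longest-waiting node, the warm-up, the coloring, the conditioning and the
counting of good phases. Playing a bound on the total weight against the weight of
one repeatedly doubled element is familiar from Clarkson's linear programming
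algorithm~\cite{Cla95}. Deriving a tail bound from a contraction in expectation is
standard drift analysis; see Hajek~\cite{Haj82}. We use no result from any of these
papers.

For deterministic algorithms, the optimal termination time is
$\Theta(Dn)$~\cite{CRW11}. The paper~\cite{AKNR} also gives a separate
$\Omega(D\log n)$ lower bound for Las Vegas algorithms, which we do not revisit.
Later work treats leader election under churn in other models, namely sparse
well-connected networks~\cite{AKS15} and networks with Byzantine
nodes~\cite{APR15}.

Section~\ref{sec:model} recalls the model and the problem. Section~\ref{sec:upper}
states the algorithm and proves the theorem. Section~\ref{sec:bits} deals with
message size.

\section{Preliminaries}\label{sec:model}

\subsection{System Model}

Before any coin is flipped, the adversary fixes graphs $G^r=(V^r,E^r)$ for
$r=1,2,\dots$, with $|V^r|\le n$, where $n\ge2$. A node is \emph{present} in round
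$r$ if it lies in $V^r$. Each node is present during one interval of rounds, and
$V^{[a,b]}$ denotes the set of nodes present in all rounds of $[a,b]$. Nodes have
unique ids, private coins and a common round counter. In round $r$, each present
node first computes and then broadcasts one message, which its neighbors in $G^r$
receive in that round. Messages are limited to $O(\log n)$ bits. As is implicit
in~\cite{AKNR}, ids and timestamps count as $O(\log n)$ bits each.

A message is \emph{flooded} if its source and all its recipients keep broadcasting
it for as long as they are present. The graphs must satisfy one condition, for a
number $D\ge1$ known to the nodes: a message flooded from round $r$ on reaches all
of $V^{[r,r+D]}$ by round $r+D$. We put
\[
  H=D+1,
\]
so that such a message is available for the computation of round $r+H$.

\subsection{Dynamic Leader Election}

Each node $u$ has a variable $\lead_u$, initially $\bot$. Its value \emph{in round
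$r$} is its value after the computation of that round. We call $u$ a \emph{leader}
in round $r$ if it is present and $\lead_u=u$. The requirements are as follows.
\begin{description}
\item[Agreement:] In each round, all present nodes with $\lead_u\ne\bot$ hold the
same value.
\item[Termination:] No node should \emph{wait} throughout $[r,r+T]$, that is, be
present with $\lead_u=\bot$ in all these rounds. The termination time is $T$ with
high probability if, for every $r$, this holds with probability $1-O(1/n)$.
\item[Validity:] If $u$ sets $\lead_u$ to $\ell\ne u$ in round $r$, then $\ell$ was
a leader in some round of $[r-D-1,r]=[r-H,r]$.
\item[Stability:] A node gives up its leader only after that leader has left.
\end{description}

We need one standard fact \cite[Chapter~8]{MU05}. If $X_1,\dots,X_j$ are
independent exponential variables with rates $w_1,\dots,w_j$, then
\begin{equation}\label{eq:race}
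  \Pr[X_i\text{ is the unique smallest}]=\frac{w_i}{w_1+\dots+w_j}.
\end{equation}
Logarithms are to base $2$.

\section{Randomized Dynamic Leader Election}\label{sec:upper}

Time is divided into \emph{phases} $t=0,1,2,\dots$ of $2H$ rounds each. Phase $t$
starts in round $s_t=2Ht+1$ and has \emph{middle round} $m_t=s_t+H$. Thus
$s_{t+1}=m_t+H$. In the first half of a phase, each candidate $u$ (an \emph{active}
node) spreads a random \emph{rank} $(X_u,u)$. Ranks are ordered lexicographically.
A candidate that sees no smaller rank becomes a leader in the middle round. A
leader $\ell$ announces itself in every round $r$ by a \emph{beep} $(\ell,r)$ with
timestamp $r$. Algorithm~\ref{alg} gives the details. In this section the $X_u$ are
real numbers; Section~\ref{sec:bits} shortens them to $O(\log n)$ bits.

\begin{algorithm}[ht]
\caption{Code for node $u$ in round $r$ of phase $t$, after \cite[Algorithms~2 and~3]{AKNR}.}
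\label{alg}
\begin{enumerate}
\item Of the beeps held or just received, keep only a newest one, and drop it if
its timestamp is less than $r-H$. Of the ranks held or just received, keep only the
smallest, and drop it if $r=s_t$.
\item Unless $\lead_u=u$: if $u$ holds a beep $(\ell,\tau)$ and was present in
round $\tau$, set $\lead_u\leftarrow\ell$; otherwise set $\lead_u\leftarrow\bot$.
\item If $r=s_t$, $\lead_u=\bot$, $t\ge1$, and $u$ was present throughout phase
$t-1$, then $u$ is \emph{active} in phase $t$ and does the following.
  \begin{enumerate}
  \item If $u$ was active in phase $t-1$, double the \emph{weight} $w_u$; otherwise
  set $w_u\leftarrow1$.
  \item Draw an exponential variable $X_u$ with rate $w_u$, and hold the rank
  $(X_u,u)$.
  \end{enumerate}
\item If $r=m_t$ and $u$ holds its own rank, set $\lead_u\leftarrow u$.
\item If $\lead_u=u$, hold the new beep $(u,r)$ in place of any other.
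\item Broadcast the beep and the rank held, if any, as one message.
\end{enumerate}
\end{algorithm}

The lottery and the weights are those of~\cite{AKNR}. We have adjusted four
details. A half-phase has $D+1$ rounds rather than $D$, to match the flooding
guarantee. Ties are broken by id. Every node sits through a full phase before it is
first active. Finally, a node forwards, but does not adopt, a beep created before
its own arrival. Without this last rule, a newcomer could adopt a beep that expires
before the next one reaches it, and so violate stability.

Note that a node becomes a leader only in the middle round of a phase in which it
is active, and that it remains a leader until it leaves.

\begin{obs}\label{obs:flood}
If a beep (a rank) is created in round $r$, then after step~1 of round $r+H$ every
node of $V^{[r,r+H]}$ holds a beep at least as new (a rank at least as small).
\end{obs}
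\begin{proof}
Up to and including round $r+H$, a node discards this item, or one at least as good,
only in favor of another that is at least as good. By induction on the round, every
node that would have the item under plain flooding therefore holds one at least as
good. Now apply the flooding guarantee.
\end{proof}

\begin{lemma}\label{lem:phase}
For every phase $t$:
\begin{enumerate}
\item[(a)] at most one node becomes a leader in phase $t$;
\item[(b)] if there is a leader in round $m_t$, then no node is active in phase $t+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take two active nodes that are present in round $m_t=s_t+H$. By
Observation~\ref{obs:flood}, the one with the larger rank no longer holds its own.

(b) The leader beeps in round $m_t$. By Observation~\ref{obs:flood}, every
$u\in V^{[s_t,s_{t+1}]}$ holds a beep with timestamp at least $m_t$ in round
$s_{t+1}=m_t+H$. So $\lead_u\ne\bot$ when $u$ reaches step~3.
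\end{proof}

\begin{lemma}\label{lem:safe}
Every execution satisfies validity, agreement and stability.
\end{lemma}
\begin{proof}
\emph{Validity.} If $\lead_u=\ell$ in round $r$, then $u$ holds a beep of $\ell$
with timestamp in $[r-H,r]$, and $\ell$ was a leader when it created this beep.

\emph{Agreement.} Suppose that two distinct nodes $\ell,\ell'$ are named as leaders
in round $r$. As just shown, each was a leader at some time in $[r-H,r]$. By
Lemma~\ref{lem:phase}(a) they became leaders in different phases, say $\ell'$ in
round $m_{t+1}\le r$ and $\ell$ no later than round $m_t$. Since $m_t<r-H$, node
$\ell$ was still a leader in round $m_t$. But $\ell'$ was active in phase $t+1$,
contradicting Lemma~\ref{lem:phase}(b).

\emph{Stability.} Let $u$ have leader $\ell\neq u$ in round $r-1$, by a beep
$(\ell,\tau)$, and let both nodes be present in round $r$. If $\tau\ge r-H$, then
in round $r$ node $u$ still holds a beep at least as new. Otherwise $\ell$ beeped
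in round $r-H>\tau$, when $u$ was already present, and Observation~\ref{obs:flood}
gives $u$ a newer beep. In both cases $\lead_u\ne\bot$ in round $r$. As
$\lead_\ell=\ell$, agreement gives $\lead_u=\ell$.
\end{proof}

We turn to termination. Let $W_t$ be the total weight of the nodes that are active
in phase $t$. Let $\F_t$ denote the execution up to, but not including, the draws
of phase $t$. It determines these nodes and their weights.

\begin{lemma}\label{lem:drift}
For every $t$ we have $\E[W_{t+1}\mid\F_t]\le W_t/2+n$, and hence $\E[W_t]\le 2n$.
\end{lemma}
\begin{proof}
Condition on $\F_t$. Call a node that is active in phase $t$ a \emph{survivor} if
it is present in round $m_t$, and let $S$ be the total weight of the survivors.
Since the adversary is oblivious, the set of survivors is fixed before the draws.

A node that is active in phase $t+1$ is either a survivor with its weight doubled,
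or has weight~$1$. So $W_{t+1}\le 2S+n$ always, which settles the case $W_t=0$. Now
let $W_t>0$. If the smallest rank belongs to a survivor, then that node is a leader
in round $m_t$, and $W_{t+1}=0$ by Lemma~\ref{lem:phase}(b). Hence, if $q$ is the
probability that the smallest rank does not belong to a survivor,
\begin{equation}\label{eq:drift}
  \E[W_{t+1}\mid\F_t]\le 2Sq+n .
\end{equation}
By~\eqref{eq:race} we have $q=1-x$, where $x=S/W_t$. So
$2Sq=2x(1-x)W_t\le W_t/2$. The second claim follows by induction from $W_0=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Against any oblivious adversary, Algorithm~\ref{alg} always satisfies agreement,
validity and stability. For every round $r$ and every integer $k\ge0$,
\[
  \Pr\bigl[\text{some node waits throughout }[r,\,r+2(k+2)H]\bigr]\le \frac{2n}{2^k}.
\]
In particular, for every constant $c\ge1$, the termination time is $O(D\log n)$
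with probability at least $1-2/n^{c}$.
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:safe}. Let $t$ be the first phase with
$s_t\ge r$. Then $s_{t+k+1}<r+2(k+2)H$, so a node that waits throughout the
interval is active in phases $t+1,\dots,t+k+1$. Its weight in the last of them is
at least $2^k$. By Lemma~\ref{lem:drift} and Markov's inequality,
$\Pr[W_{t+k+1}\ge2^k]\le 2n/2^k$. For the last claim take
$k=\lceil(c+1)\log n\rceil$.
\end{proof}

\section{Messages of Logarithmic Size}\label{sec:bits}

In~\cite{AKNR}, the random numbers are sent with $\Theta(\log n)$ bits of
precision. Choosing this precision amounts to knowing a polynomial upper bound on
$n$. So let the nodes know a power of two $M=2^k\ge n$, and change step~3 as
follows.
\begin{enumerate}
\item[(a$'$)] Weights stop doubling once they reach $M$.
\item[(b$'$)] Node $u$ draws $w_u$ independent uniform \emph{tickets} from
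$\{1,\dots,M^6\}$, and $X_u$ is the smallest of them.
\end{enumerate}
Rule (b$'$) is the same lottery at finite precision: the minimum of $w$ independent
uniform reals in $[0,1]$ is distributed as $1-e^{-X}$, where $X$ is exponential
with rate $w$. A message now consists of at most two ids, a timestamp and a
$6k$-bit number.

\begin{theorem}\label{thm:bits}
Against any oblivious adversary, the modified algorithm always satisfies agreement,
validity and stability. For every round $r$, conditioned on any execution of the
rounds before $r$, some node waits throughout $[r,\,r+2(k+2)H]$ with probability at
most $4n/M$. In particular, if $n^{c+1}\le M\le n^{O(1)}$ for a constant $c\ge1$,
then all messages have $O(\log n)$ bits, and the termination time is $O(D\log n)$
with probability at least $1-4/n^c$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:phase} and~\ref{lem:safe} and inequality~\eqref{eq:drift} still
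hold: they do not depend on the distribution of the ranks, and weights still at
most double. Suppose that $W_t>0$. By symmetry, each of the $W_t$ tickets of phase
$t$ is the strict minimum with probability at most $1/W_t$. Two of the tickets
coincide with probability at most $W_t^2/(2M^6)$. So
$q\le 1-S/W_t+W_t^2/(2M^6)$. As $S\le W_t\le nM\le M^2$, the last term adds at
most $1$ to the right side of~\eqref{eq:drift}. Therefore
\[
  \E[W_{t+1}\mid\F_t]\le W_t/2+n+1 ,
\]
and this also holds when $W_t=0$.

Now condition on the rounds before $r$, and let $t$ be the first phase with
$s_t\ge r$. Applying the inequality $k+1$ times, starting from $W_t\le nM$, gives
\[
  \E[W_{t+k+1}]\le \frac{nM}{2^{k+1}}+2(n+1)\le 4n .
\]
As before, a node that waits throughout the interval has weight $2^k=M$ in phase
$t+k+1$, and Markov's inequality completes the proof.
\end{proof}

\end{document}
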